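# Sample Covariance Matrices and Directional Tails without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

Let $M_n=X_1X_1'+\cdots+X_nX_n'$ be formed from $n\ge d$ independent copies of an arbitrary random vector $X$ on $\mathbb R^d$. We show that $\theta'M_n\theta/d$ measures the squared tail scale of $\langle X,\theta\rangle$ at probability level $d/n$. With probability at least $1-\delta$, this holds simultaneously for all $\theta$ in an explicit random subspace of codimension at most $\varepsilon d$, up to a factor $C(\varepsilon\delta)^{-2}$ in the level. The constant $C$ is absolute, and the order $\varepsilon^{-2}$ is optimal. We apply the result to full symmetric operator stable laws whose exponents have bounded eigenvalues and minimal polynomials of bounded degree. Two sample covariance matrices estimate the empirical distribution of their tail indices consistently whenever $n/d\to\infty$, uniformly in the dimension, the coordinate system and the Lévy measure. No procedure can do this when $n\le d/2$.

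AMS 2020 subject classifications: 62H12, 62G32, 60B20, 60E07.

Key words and phrases: heavy tails; sample covariance matrix; operator stable laws; high dimension; Euclidean sections.

## 1. INTRODUCTION

Sample covariance matrices are routinely computed from data, such as asset returns, whose variances may be infinite. The matrix then has no population counterpart, and one would like to know what it measures. Meerschaert and Scheffler [14] gave an answer for vectors attracted to a nonnormal operator stable law: the eigenvalues estimate the tail indices, and the eigenvectors locate the lightest and heaviest directions. Their argument requires regular variation and a fixed dimension.

Two later lines of work allow the dimension to grow. Belinschi *et al.* [3], Davis *et al.* [5], and Heiny and Mikosch [10] obtain precise spectral limits for arrays built from independent regularly varying variables. Srivastava and Vershynin [18], Oliveira [16], and Tikhomirov [20] allow dependent coordinates but assume that the covariance exists. Koltchinskii and Mendelson [13] also bound the smallest eigenvalue from below under a small ball condition.

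An example shows the obstacle to a general answer. If $X$ has $d$ independent standard Cauchy coordinates, then $\langle X,\theta\rangle$ is Cauchy with scale $\sum_i|\theta_i|$. No Euclidean norm approximates this function with distortion less than $\sqrt d$. Thus in high dimension no quadratic form can describe the tails in every direction. However, Kashin [12] proved that this particular norm is Euclidean, up to a constant factor, on subspaces of almost full dimension.

In this paper we prove that the tails of every distribution have such a property, provided the probability level may change by a constant factor, and that the required quadratic form is the sample covariance matrix. The subspace is computed from the data. No assumption is made on moments, regular variation, or the dependence between coordinates, and the constants do not depend on the dimension.

Two consequences follow. Under a doubling condition on the tails, the eigenvalues of one sample covariance matrix relative to another estimate the minimax values of a directional tail index defined over a finite range of levels. For symmetric operator stable laws with bounded eigenvalues and a minimal polynomial of bounded degree, the same eigenvalues recover the distribution of the tail indices to any fixed accuracy from $O(d)$ observations. This order is best possible. The closest result we know to the second consequence is that of Abry *et al.* [1]. They recover a distribution of Hurst exponents from wavelet eigenvalues, assuming independent latent processes, a well conditioned mixing matrix, and a dimension smaller than the square root of the sample size.

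The proofs use three established ideas. Gaussian smoothing combined with an entropy inequality is taken from Audibert and Catoni [2] and Oliveira [16]. Control of leverage scores by exchangeability appears in Forster and Warmuth [6], Cohen *et al.* [4], and Mourtada *et al.* [15]. Random subspaces are handled by an inequality of Gordon [7]. After the proofs we describe what the results say about portfolio selection.

## 2. RESULTS

Let $X,X_1,X_2,\dots$ be i.i.d. random vectors on $\mathbb R^d$ and let $M_n=X_1X_1'+\cdots+X_nX_n'$. Throughout, $n\ge d$ and $h=n/d$. For $\theta\in\mathbb R^d$ and $t>0$ define
$$\Psi(\theta)=E\big(1-e^{-\langle X,\theta\rangle^2}\big),\qquad \sigma_t(\theta)=\inf\{r>0:\ t\Psi(\theta/r)\le1\}. \tag{2.1}$$
We call $\sigma_t(\theta)$ the *tail scale* in direction $\theta$ at probability level $1/t$. It is a smooth version of the directional norming constants of Hahn and Klass [9]. It is always finite, is nondecreasing in $t$, and depends only on the marginal law of $\langle X,\theta\rangle$.

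If this marginal has a regularly varying tail of index $0<\alpha<2$, then $\sigma_t(\theta)$ is asymptotic to a constant multiple of the upper $1/t$ quantile of $|\langle X,\theta\rangle|$, and it varies regularly with index $1/\alpha$. If the marginal has a finite nonzero second moment, then $\sigma_t(\theta)^2\sim tE\langle X,\theta\rangle^2$.

Let $g_{ji}$ be i.i.d. standard normal variables, independent of the data, and put
$$V_k=\Big\{\theta:\ \sum_{i=1}^n g_{ji}\langle X_i,\theta\rangle=0\ \text{ for } j=1,\dots,k\Big\},\qquad V_0=\mathbb R^d .$$
This subspace has codimension at most $k$. The following is our main result.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $L=C(\varepsilon\delta)^{-2}$. There is an integer $0\le k\le\varepsilon d$, depending only on $\varepsilon,\delta,d$, such that for every distribution of $X$ and every $n\ge d$, with probability at least $1-\delta$,*
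$$\sigma_{h/L}(\theta)^2\ \le\ \frac{\theta'M_n\theta}{d}\ \le\ \sigma_{Lh}(\theta)^2 , \tag{2.2}$$
*where the first inequality holds for all $\theta\in\mathbb R^d$ and the second for all $\theta\in V_k$.*

In particular, the marginal tails locate the spectrum. Let $\lambda_{n1}\le\dots\le\lambda_{nd}$ be the eigenvalues of $M_n$, and define
$$s_i(t)=\inf_{\dim U=i}\ \sup_{\theta\in U,\ \|\theta\|=1}\sigma_t(\theta).$$
A subspace of dimension $i+k$ meets $V_k$ in dimension at least $i$. Hence (2.2) and the Courant–Fischer theorem give
$$d\,s_i(h/L)^2\le\lambda_{ni}\le d\,s_{i+k}(Lh)^2 . \tag{2.3}$$
Here and below, an inequality involving an index outside $1,\dots,d$ is omitted.

Theorem 1 follows from two more precise statements, each valid for every distribution.

**THEOREM 2.** *For every $0<\beta<1$,*
$$E\sup_{\theta\in\mathbb R^d}\exp\{(1-\beta)n\Psi(\theta)-\theta'M_n\theta\}\le e^{3d/\beta}.$$

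Vapnik–Chervonenkis arguments, as in [8, Chapter 11], give bounds of this kind with an additional logarithmic factor. Such a factor would make $L$ depend on the sample size.

**THEOREM 3.** (a) *Let $1\le k\le d$. With probability at least $1-4e^{-k/32}$,*
$$n\Psi(\theta)\ge\frac{k}{7000\,d}\min\{\theta'M_n\theta,\ k\}\qquad\text{for all }\theta\in V_k .$$
(b) *Let $0<\delta<1$. With probability at least $1-\delta$,*
$$n\Psi(\theta)\ge\frac{\delta}{13\,d}\min\{\theta'M_n\theta,\ 1\}\qquad\text{for all }\theta\in\mathbb R^d .$$

To estimate tail indices we compare two sample sizes $d\le m<n$. Whenever the ratios are defined, let
$$a(\theta)=\frac{\log\big(\sigma_{n/d}(\theta)/\sigma_{m/d}(\theta)\big)}{\log(n/m)},\qquad 
\hat a(\theta)=\frac{\log\big(\theta'M_n\theta/\theta'M_m\theta\big)}{2\log(n/m)} .$$
The number $1/a(\theta)$ is the tail index in direction $\theta$ between the levels $d/m$ and $d/n$. Its minimax values, taken over nonzero $\theta$, are
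$$a_i^+=\inf_{\dim U=i}\ \sup_{\theta\in U}a(\theta),\qquad a_i^-=\sup_{\dim U=d-i+1}\ \inf_{\theta\in U}a(\theta).$$
Since $\sigma_t^2$ need not be quadratic, there is no prior reason for $a_i^+$ and $a_i^-$ to be close.

Write the eigenvalues of $M_m^{-1}M_n$ as $(n/m)^{2\hat a_i}$, with $\hat a_1\le\dots\le\hat a_d$. These estimators are unchanged by invertible linear transformations of the data. Given $\varepsilon$, apply Theorem 1 with $\delta=\varepsilon$ to both sample sizes. Let $L=C\varepsilon^{-4}$ be its constant and $V$ the intersection of the two subspaces. Then $V$ has codimension at most $j=\lfloor2\varepsilon d\rfloor$.

**THEOREM 4.** *Suppose that for some $K$ and $t_0\ge1$ we have $0<\sigma_{2t}(\theta)\le K\sigma_t(\theta)$ for all $\theta\ne0$ and $t\ge t_0$. Let $0<\varepsilon\le1/2$ and $n>m\ge Lt_0d$, and put $\eta=2\lceil\log_2L\rceil\log K/\log(n/m)$. Then with probability at least $1-2\varepsilon$ the matrix $M_m$ is invertible, $|\hat a(\theta)-a(\theta)|\le\eta$ for all nonzero $\theta\in V$, and*
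$$\hat a_{i-j}-\eta\le a_i^-\le a_i^+\le\hat a_{i+j}+\eta\qquad\text{for all }i.$$

The hypothesis is a uniform version of Feller's stochastic compactness condition, and does not require regular variation.

We now turn to operator stable laws. A full symmetric random vector $Y$ is operator stable with exponent $B$ if $Ee^{i\langle Y,\theta\rangle}=e^{-\psi(\theta)}$, where $\psi(t^{B'}\theta)=t\psi(\theta)$ for all $t>0$. Such a law is infinitely divisible, and the real parts $a_1\le\dots\le a_d$ of the eigenvalues of $B$ are at least $1/2$; see Sharpe [17]. The numbers $1/a_i$ are its tail indices.

We say that $X$ belongs to the class $\mathcal S(\kappa,b,p)$ if $\kappa^{-1}\Psi_Y\le\Psi\le\kappa\Psi_Y$ for some such $Y$, where $\Psi_Y$ is defined from $Y$ by (2.1), the eigenvalues of $B$ have modulus at most $b$, and one of the following holds.

(i) The minimal polynomial of $B$ has degree at most $p$.

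(ii) $Y=AZ$ and $B=A\,\mathrm{diag}(a_1,\dots,a_d)A^{-1}$, where $A$ is invertible and $Z$ has independent symmetric stable coordinates with indices $1/a_i$.

The comparison with $\Psi_Y$ holds, for example, if the marginal tail probabilities of $X$ are within a factor $\kappa$ of those of $Y$. Case (i) places no further restriction on the Lévy measure, the normal component, or the angles between the eigenspaces. Case (ii) allows $d$ different indices.

**THEOREM 5.** *There are constants $C_1,h_0$, depending only on $\kappa,b,p$, such that the following holds in every dimension. Let $X\in\mathcal S(\kappa,b,p)$, $h\ge h_0$, $m=\lceil\sqrt{nd}\,\rceil$, and $h^{-1/10}\le\varepsilon\le1/2$. Put*
$$\eta=C_1\,\frac{\log(1/\varepsilon)+\log\log h}{\log h}.$$
*Then with probability at least $1-2\varepsilon$ the matrix $M_m$ is invertible and both statements below hold.*

(a) *For all $i$ we have $\hat a_{i-j}-\eta\le a_i\le\hat a_{i+j}+\eta$.*

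(b) *Suppose $a_{i+1}-a_i=2\Delta>2\eta$. Give $\mathbb R^d$ the inner product defined by $M_m$. Let $\pi$ be the orthogonal projection onto the spectral subspace of $B'$ for real parts at most $a_i$. Let $\hat\pi$ be the orthogonal projection onto the span of the eigenvectors of $M_m^{-1}M_n$ with $\hat a_l\le a_i+\Delta$. Then, in the corresponding Hilbert–Schmidt norm,*
$$d^{-1}\|\hat\pi-\pi\|_{HS}^2\le6\varepsilon+2(n/m)^{2(\eta-\Delta)}.$$

Taking $\varepsilon=1/\log h$, the Lévy distance between the empirical distributions of the $\hat a_i$ and the $a_i$ is $O(\log\log h/\log h)$ with probability tending to one as $n/d\to\infty$. If $\log d=o(\log n)$, we may take $\varepsilon=1/(3d\log h)$. Then $j=0$, and all the individual indices are estimated consistently.

Our last result concerns sharpness.

**THEOREM 6.** (a) *For every $n\ge d$ there is a distribution such that, with probability at least $1/2$, some $\theta$ satisfies $\theta'M_n\theta=0<\sigma_{3h}(\theta)$.*

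(b) *Let $k\ge0$ and $n\ge d\ge8(k+1)$. There is a distribution such that, with probability at least $2/3$, every subspace of codimension at most $k$ contains a vector with*
$$\theta'M_n\theta/d>\sigma_{L_0h}(\theta)^2,\qquad L_0=\frac{d^2}{27(k+1)^2}.$$

(c) *Suppose that at most $d/2$ observations are available. Within $\mathcal S(1,1,2)$, consider testing the hypothesis that all $a_i$ equal $1/2$ against the alternative that $\lfloor d/2\rfloor$ of them equal $1$. For every test, the two maximal error probabilities add up to at least one.*

Thus the level $d/n$ and the order $\varepsilon^{-2}$ in Theorem 1 cannot be improved, even by a different choice of subspace. For a fixed small error, the sample size needed in Theorem 5 is of order exactly $d$.

## 3. PROOFS

The function $s\mapsto\Psi(\sqrt s\,\theta)$ is continuous, nondecreasing and concave, and it vanishes at zero. Consequently, for $r,s>0$,
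$$\sigma_t(\theta)\le r\iff t\Psi(\theta/r)\le1,\qquad\qquad \Psi(\sqrt s\,\theta)\ge\min\{s,1\}\Psi(\theta). \tag{3.1}$$

Fix $\omega>0$, let $N=M_n+\omega I$, and consider the random normal density
$$\gamma(\theta)=\pi^{-d/2}(\det N)^{1/2}e^{-\theta'N\theta}.$$

**LEMMA 1.** *For $0<\beta<1$ we have $E\int e^{(1-\beta)n\Psi(\theta)}\gamma(\theta)\,d\theta\le(e/\beta)^d$.*

*Proof.* We first bound the effect of random deletions on a determinant. Apply the Cauchy–Binet formula to the matrix with columns $\sqrt\omega e_1,\dots,\sqrt\omega e_d,x_1,\dots,x_n$, and group the minors according to the set $S$ of vectors $x_i$ that they use. This gives numbers $D_S\ge0$, for $|S|\le d$, such that for all $\zeta_i\in\{0,1\}$,
$$\det\Big(\omega I+\sum_i\zeta_ix_ix_i'\Big)=\sum_S\Big(D_S\prod_{i\in S}\zeta_i\Big)^2 .$$
Let the $\zeta_i$ be independent Bernoulli variables with mean $q$. By convexity of the Euclidean norm,
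$$E\det\Big(\omega I+\sum_i\zeta_ix_ix_i'\Big)^{1/2}\ge\Big(\sum_Sq^{2|S|}D_S^2\Big)^{1/2}\ge q^d\det\Big(\omega I+\sum_ix_ix_i'\Big)^{1/2}. \tag{3.2}$$

Let $\mu$ be the law of $X$. Define $\tilde\gamma$ in the same way as $\gamma$, but from a sample of size $n$ with law $(1-\beta)\delta_0+\beta\mu$. Fix $\theta$ and put
$$f=1-\Psi(\theta)>0,\qquad \tilde f=1-\beta+\beta f,\qquad q=\beta f/\tilde f,\qquad \mu_\theta(dx)=f^{-1}e^{-\langle x,\theta\rangle^2}\mu(dx).$$
Write $E_\theta$ for expectation when the sample has law $\mu_\theta$, and let $c=\pi^{-d/2}e^{-\omega\|\theta\|^2}$. Then
$$E\gamma(\theta)=cf^n\,E_\theta(\det N)^{1/2}.$$
Multiplying $(1-\beta)\delta_0+\beta\mu$ by $e^{-\langle x,\theta\rangle^2}$ gives $\tilde f$ times the probability measure $(1-q)\delta_0+q\mu_\theta$. A sample from this measure is a sample from $\mu_\theta$ in which each point is kept with probability $q$. Therefore (3.2) yields, with infinite values allowed,
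$$E\tilde\gamma(\theta)\ge c\tilde f^{\,n}q^d\,E_\theta(\det N)^{1/2}=\beta^d(\tilde f/f)^{n-d}\,E\gamma(\theta).$$
By the arithmetic–geometric mean inequality,
$$\tilde f/f=\beta+(1-\beta)/f\ge f^{-(1-\beta)}\ge e^{(1-\beta)\Psi(\theta)}.$$
Since $\Psi\le1$, we obtain $E\tilde\gamma(\theta)\ge(\beta/e)^de^{(1-\beta)n\Psi(\theta)}E\gamma(\theta)$. Now integrate over $\theta$ and use $\int\tilde\gamma=1$. ∎

*Proof of Theorem 2.* Let $W$ be the integral in Lemma 1, and fix the sample and $\theta$. For $0<s\le1$ let $\gamma_s$ be the normal density with mean $\theta$ and covariance $s(2N)^{-1}$. Then
$$\int\gamma_s\log(\gamma_s/\gamma)=\theta'N\theta+\tfrac d2(s-1-\log s),$$
so Jensen's inequality gives
$$\log W\ge(1-\beta)n\int\Psi\gamma_s-\theta'N\theta-\tfrac d2\log(1/s). \tag{3.3}$$

For $x\in\mathbb R^d$ write $y=\langle x,\theta\rangle$, $z=1-e^{-y^2}$, $Q=x'N^{-1}x$ and $\lambda=(1+sQ)^{-1}$. Convexity gives $e^{-\lambda y^2}\le1-\lambda z$. Since $0\le z\le1$,
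$$\int\big(1-e^{-\langle x,u\rangle^2}\big)\gamma_s(u)\,du=1-\lambda^{1/2}e^{-\lambda y^2}\ge1-\lambda^{1/2}+\lambda^{3/2}z\ge z\Big(1-\frac{sQ}{(1+sQ)^{3/2}}\Big).$$
Whatever the value of $Q$, the integral of the last fraction with respect to $ds/s$ is at most $\int_0^\infty(1+v)^{-3/2}dv=2$.

Integrate the last display over $x$ with respect to $\mu$. Then average (3.3) over $e^{-R}\le s\le1$ with respect to $ds/(Rs)$, where $R=2/\beta$. The result is
$$\log W\ge(1-\beta)^2n\Psi(\theta)-\theta'N\theta-\frac d{2\beta}.$$
This holds for every $\theta$. By Lemma 1 and the inequality $\log(e/\beta)\le1/\beta$,
$$E\sup_\theta\exp\{(1-\beta)^2n\Psi(\theta)-\theta'N\theta\}\le e^{3d/(2\beta)}.$$
Let $\omega\downarrow0$, using monotone convergence, and replace $\beta$ by $\beta/2$. ∎

For the opposite bound we introduce auxiliary observations. Given an integer $J\ge2$, extend the sample to an i.i.d. array $X_{il}$, $i\le n$, $l\le J$, independent of the $g_{ji}$, with $X_{i1}=X_i$. Let
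$$M^*=\sum_{i\le n}\sum_{l\ge2}X_{il}X_{il}',\qquad \ell_{il}=X_{il}'(M_n+M^*)^{+}X_{il},\qquad H=\sum_{i\le n}\ell_{i1},$$
where $+$ denotes the Moore–Penrose inverse. Let $F_k$ be the event that $\theta'M^*\theta<\theta'M_n\theta$ for some $\theta\in V_k$.

We use the following form of Gordon's inequality [7]. Let $T$ be a nonempty compact subset of the unit sphere of $\mathbb R^n$. If the $k\times n$ matrix $G$ and the vector $g$ have independent standard normal entries, then
$$E\min_{y\in T}\|Gy\|\ge\frac k{\sqrt{k+1}}-E\max_{y\in T}\langle g,y\rangle . \tag{3.4}$$

**LEMMA 2.** *We have $P(F_0)\le2d/J$. If $k\ge1$ and $J\ge103\,d/k$, then $P(F_k)\le2e^{-k/16}$.*

*Proof.* The leverage scores $\ell_{il}$ are the diagonal entries of an orthogonal projection of rank at most $d$. They therefore lie in $[0,1]$ and add up to at most $d$. By exchangeability, $EH\le d/J$. The Cauchy–Schwarz inequality gives $\theta'M_n\theta\le H\,\theta'(M_n+M^*)\theta$, so $H>1/2$ on $F_0$. This proves the first assertion.

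The law of the array is invariant under separate permutations of its rows' entries, and these leave $M_n+M^*$ unchanged. Hence
$$Ee^{2H}=E\prod_{i\le n}\frac1J\sum_{l\le J}e^{2\ell_{il}}\le E\prod_{i\le n}\Big(1+\frac{e^2-1}J\sum_{l\le J}\ell_{il}\Big)\le e^{(e^2-1)d/J}\le e^{k/16}.$$
It follows that $P(H>k/16)\le e^{-k/16}$.

Now fix an array with $H\le k/16$, and let
$$T=\big\{(\langle X_i,\theta\rangle)_{i\le n}:\ \theta'M_n\theta=1,\ \theta'M^*\theta\le1\big\}.$$
This subset of the unit sphere is compact, because $\theta$ may be restricted to the range of $M_n+M^*$. If $F_k$ occurs, then $T$ is nonempty and $\min_{T}\|Gy\|=0$, where $G=(g_{ji})$.

With $S=\sum_ig_iX_i$, every $y\in T$ satisfies $\langle g,y\rangle^2\le2S'(M_n+M^*)^+S$. The right side has mean $2H\le k/8$. By (3.4),
$$E\min_T\|Gy\|\ge\sqrt{k/2}-\sqrt{k/8}=\sqrt{k/8}.$$
The minimum is a 1-Lipschitz function of $G$. By Gaussian concentration it vanishes with probability at most $e^{-k/16}$. ∎

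*Proof of Theorem 3.* Let $P_k$ be the conditional probability of $F_k$ given $X_1,\dots,X_n$ and $G$. The matrix $M^*$ is independent of these variables, and outside $F_k$ it dominates $M_n$ on all of $V_k$. Integrating out $M^*$, we get, simultaneously for all $\theta\in V_k$,
$$(1-\Psi(\theta))^{(J-1)n}\le P_k+(1-P_k)e^{-\theta'M_n\theta}. \tag{3.5}$$

(a) We may assume $k\ge45$, since otherwise $4e^{-k/32}>1$. Take $J=\lceil103d/k\rceil$. By Lemma 2 and Markov's inequality, $P_k\le e^{-k/32}$ with probability at least $1-2e^{-k/32}$. On this event, if $\theta\in V_k$ and $\theta'M_n\theta=k$, the right side of (3.5) is at most $2e^{-k/32}\le e^{-k/64}$. Since $J-1\le103d/k$ and $k^2\le nd$,
$$\Psi(\theta)\ge1-\exp\Big(-\frac{k^2}{6592\,nd}\Big)\ge\frac{k^2}{7000\,nd}.$$
The assertion for the other $\theta\in V_k$ follows by rescaling and (3.1); it is trivial when $\theta'M_n\theta=0$.

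(b) Take $J=\lceil4d/\delta\rceil$. Then $P_0\le1/2$ with probability at least $1-\delta$. On this event, if $\theta'M_n\theta=1$, then (3.5) gives
$$(J-1)n\Psi(\theta)\ge1-(1-\Psi(\theta))^{(J-1)n}\ge(1-e^{-1})/2.$$
Hence $n\Psi(\theta)\ge\delta/(13d)$, and we rescale as before. ∎

*Proof of Theorem 1.* By Theorem 2 with $\beta=1/2$ and Markov's inequality, with probability at least $1-e^{-u}$,
$$n\Psi(\theta)\le2\theta'M_n\theta+12d+2u\qquad\text{for all }\theta. \tag{3.6}$$
Take $u=\log(2/\delta)$. If $r>0$ and $r^2\ge\theta'M_n\theta/d$, then $n\Psi(\theta/r)\le14d+2u\le16d/\delta$. By (3.1), $\sigma_{\delta h/16}(\theta)\le r$. This proves the first inequality in (2.2), even with $\delta h/16$ in place of $h/L$.

For the second inequality we may assume that $r^2=\theta'M_n\theta/d$ is positive. By (3.1) it suffices to show that $Lh\Psi(\theta/r)>1$. Put $k_0=32\log(8/\delta)$.

If $\lfloor\varepsilon d\rfloor\ge k_0$, let $k=\lfloor\varepsilon d\rfloor\ge\varepsilon d/2$. By Theorem 3(a), with probability at least $1-\delta/2$ we have $h\Psi(\theta/r)\ge\varepsilon^2/28000$ for all such $\theta\in V_k$.

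Otherwise $d<(k_0+1)/\varepsilon$, and we let $k=0$. By Theorem 3(b), with probability at least $1-\delta/2$, all such $\theta$ satisfy
$$h\Psi(\theta/r)\ge\frac{\delta}{26d^2}\ge\frac{\delta\varepsilon^2}{26(k_0+1)^2}.$$
Since $\delta(k_0+1)^2$ is bounded, a sufficiently large absolute constant $C$ serves in both cases. ∎

*Proof of Theorem 4.* Work on the event that (2.2) holds for both sample sizes. Then $M_m$ is invertible, because $\sigma_{m/(Ld)}(\theta)>0$ for $\theta\ne0$. For $l=m,n$ and nonzero $\theta\in V$, the doubling condition shows that the ratio $(\theta'M_l\theta/d)^{1/2}/\sigma_{l/d}(\theta)$ lies between $K^{-\lceil\log_2L\rceil}$ and $K^{\lceil\log_2L\rceil}$. Thus $|\hat a(\theta)-a(\theta)|\le\eta$.

Subspaces of dimensions $i$ and $d-i+1$ have a nonzero vector in common, so $a_i^-\le a_i^+$. The span of the first $i+j$ eigenvectors of $M_m^{-1}M_n$ meets $V$ in dimension at least $i$. On this intersection $a(\theta)\le\hat a_{i+j}+\eta$, which bounds $a_i^+$. Likewise, the span of the eigenvectors numbered $i-j,\dots,d$ meets $V$ in dimension at least $d-i+1$, and there $a(\theta)\ge\hat a_{i-j}-\eta$. This bounds $a_i^-$. ∎

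Now let $X\in\mathcal S(\kappa,b,p)$. Let $\Sigma$ be the covariance of the normal component of $Y$ and let $\Pi$ be its Lévy measure. Define
$$\Phi(\theta)=\theta'\Sigma\theta+\int\big(1-e^{-\langle x,\theta\rangle^2}\big)\Pi(dx),\qquad \tau_t(\theta)=\inf\{r>0:\ t\Phi(\theta/r)\le1\}.$$

**LEMMA 3.** *We have $\Phi(t^{B'}\theta)=t\Phi(\theta)$ for all $t>0$. With $\kappa_1=45\kappa$, we have $\tau_{t/\kappa_1}\le\sigma_t\le\tau_{\kappa_1t}$ for all $t>\kappa_1$.*

*Proof.* Let $\xi$ be standard normal and $W=\psi(\sqrt2\,\xi\theta)$. Since $E\cos(\sqrt2\,\xi y)=e^{-y^2}$, we have $EW=\Phi(\theta)$ and $E(1-e^{-W})=\Psi_Y(\theta)$. The first identity gives the scaling relation.

Moreover,
$$1-\cos(\sqrt2\,\xi y)\le\min\{2,\xi^2y^2\}\le2(2+\xi^2)(1-e^{-y^2}).$$
Hence $W\le2(2+\xi^2)\Phi(\theta)$ and $EW^2\le44\Phi(\theta)^2$. By the Cauchy–Schwarz inequality,
$$\Phi\ge\Psi_Y\ge E\frac W{1+W}\ge\frac{(EW)^2}{EW+EW^2}\ge\frac{\min\{1,\Phi\}}{45}.$$
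Thus $\kappa_1^{-1}\min\{1,\Phi\}\le\Psi\le\kappa_1\Phi$, and the comparison of the scales follows from their definitions. ∎

The next lemma is a form of the spectral decomposition whose constant does not depend on the dimension, the coordinates or the Lévy measure.

**LEMMA 4.** *Let $U$ be the spectral subspace of $B'$ for the eigenvalues with real part in $[a,a']\subset[1/2,b]$. There is a constant $C_2=C_2(b,p)$ such that, for all $\theta\in U$ and $t,v>0$,*
$$\tau_{vt}(\theta)\le C_2(1+|\log v|)^p\max\{v^a,v^{a'}\}\,\tau_t(\theta).$$

*Proof.* It suffices to find $S>0$, not exceeding the factor on the right, such that $v\Phi(\theta/S)\le\Phi(\theta)$ for all $\theta\in U$.

In case (ii), $\Phi(\theta)=\sum_ic_i|(A'\theta)_i|^{1/a_i}$ with $c_i>0$. For $\theta\in U$ only the terms with $a_i\in[a,a']$ are present, so $S=\max\{v^a,v^{a'}\}$ will do.

In case (i) we use polynomial interpolation [11, Chapter 1 and Appendix B]. Suppose the minimal polynomial of a matrix $D$ has roots $z_1,\dots,z_q$, listed with multiplicity, and $F$ is analytic near their convex hull. Then
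$$F(D)=\sum_{l<q}c_l\prod_{i\le l}(D-z_iI),\qquad |c_l|\le\max|F^{(l)}|/l!, \tag{3.7}$$
where the maximum is over that hull. In the rest of this proof, $C$ denotes constants depending only on $b$ and $p$.

Let $D$ be the restriction of $B'$ to $U$, and let $w>0$. By (3.7) with $F(z)=w^z$, the matrix $w^D$ is a combination of $I,D,\dots,D^{p-1}$ with coefficients bounded by $C(1+|\log w|)^p\max\{w^a,w^{a'}\}$.

Next put $T=e^{-D/(2b)}$. This is a polynomial in $D$, so its minimal polynomial also has degree at most $p$. Its eigenvalues lie in the disc $|z-1|\le2/3$, and $D=-2b\log T$ with the principal logarithm. Applying (3.7) to $T$ and $F(z)=(-2b\log z)^l$ expresses each $D^l$, $l<p$, as a combination of $I,T,\dots,T^{p-1}$ with coefficients bounded by $C$. Therefore
$$w^D=\sum_{l<p}u_lT^l,\qquad S:=\sum_{l<p}|u_l|\le C(1+|\log w|)^p\max\{w^a,w^{a'}\}.$$
The matrices are real, so we may take the $u_l$ real.

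For any seminorm, the value at $w^D\theta/S$ is at most the largest of the values at the $T^l\theta$. We apply this to $|\langle x,\cdot\rangle|$ and to the seminorm defined by $\Sigma$. Together with the scaling relation, this gives
$$w\Phi(\theta/S)=\Phi(w^D\theta/S)\le\sum_{l<p}\Phi(T^l\theta)=\sum_{l<p}e^{-l/(2b)}\Phi(\theta)\le p\,\Phi(\theta).$$
Taking $w=pv$ completes the proof. ∎

*Proof of Theorem 5.* Put $t=n/m$ and $\Lambda=\kappa_1L$. Then $\sqrt h/2\le t\le\sqrt h$ and $L\le Ch^{2/5}$. For $h_0$ large we therefore have $t>1$ and $m/(Ld)>\kappa_1$. By Theorem 1 and Lemma 3, with probability at least $1-2\varepsilon$,
$$\tau_{l/(\Lambda d)}(\theta)^2\le\theta'M_l\theta/d\le\tau_{\Lambda l/d}(\theta)^2,\qquad l=m,n, \tag{3.8}$$
where the first inequality holds everywhere and the second on $V$.

For $\theta\ne0$, fullness gives $\Phi(\theta)>0$, so $\tau_s(\theta)>0$ for large $s$. Lemma 4 with $U=\mathbb R^d$ extends this to all $s>0$. Hence $M_m$ is invertible.

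Let $U_i^-$ and $U_i^+$ be the spectral subspaces of $B'$ for real parts at most $a_i$ and at least $a_i$, respectively. For nonzero $\theta\in U_i^-\cap V$, (3.8) and Lemma 4 with $v=\Lambda^2t$ give
$$t^{\hat a(\theta)}\le C_2\big(1+\log(\Lambda^2t)\big)^p\Lambda^{2b}\,t^{a_i}.$$
For nonzero $\theta\in U_i^+\cap V$, the choice $v=\Lambda^2/t$ gives
$$t^{-\hat a(\theta)}\le C_2\big(1+\log(\Lambda^2t)\big)^p\Lambda^{2b}\,t^{-a_i}.$$
Taking logarithms, we find that for a suitable $C_1$,
$$\hat a\le a_i+\eta\ \text{ on }U_i^-\cap V,\qquad\hat a\ge a_i-\eta\ \text{ on }U_i^+\cap V. \tag{3.9}$$
These two spaces have dimensions at least $i-j$ and $d-i-j+1$. Part (a) now follows from the Courant–Fischer theorem.

In part (b) we have $\dim U_i^-=i$. By (a), $\hat a_{i+1+j}\ge a_{i+1}-\eta>a_i+\Delta$ whenever this index exists, so $\hat\pi$ has rank at most $i+j$. Write $\|\theta\|_m^2=\theta'M_m\theta$. For $\theta\in U_i^-\cap V$, expansion in eigenvectors and (3.9) yield
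$$t^{2(a_i+\Delta)}\|\theta-\hat\pi\theta\|_m^2\le\theta'M_n\theta\le t^{2(a_i+\eta)}\|\theta\|_m^2 .$$
Summing over an orthonormal basis of $U_i^-\cap V$ gives $\operatorname{tr}(\hat\pi\pi)\ge(i-j)(1-t^{2(\eta-\Delta)})$. Consequently,
$$\|\hat\pi-\pi\|_{HS}^2=\operatorname{tr}\hat\pi+\operatorname{tr}\pi-2\operatorname{tr}(\hat\pi\pi)\le3j+2d\,t^{2(\eta-\Delta)},$$
which proves (b). ∎

*Proof of Theorem 6.* (a) Let $X$ be standard normal with probability $q=d/(2n)$, and zero otherwise. By Markov's inequality, with probability at least $1/2$ fewer than $d$ observations are nonzero, and then $M_n$ is singular. On the other hand, for each $\theta\ne0$ we have $\Psi(\theta/r)\to q$ as $r\downarrow0$. Since $3hq>1$, it follows that $\sigma_{3h}(\theta)>0$.

(b) Let $X=\xi^{-a}e_\iota$, where $a=1+\log d$, $\xi$ is uniform on $(0,1)$, and $\iota$ is independent of $\xi$ and uniform on $\{1,\dots,d\}$. Then
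$$\Psi(\theta)\le\frac1d\sum_l\int_0^\infty\min\{1,\theta_l^2x^{-2a}\}\,dx\le\frac2d\sum_l|\theta_l|^{1/a}.$$
Put $u=8(k+1)/n\le1$. Call the coordinate $l$ marked if some observation has $\iota=l$ and $\xi\le u$. The number of marked coordinates has mean
$$d\big(1-(1-u/d)^n\big)\ge d\big(1-e^{-8(k+1)/d}\big)\ge5(k+1).$$
The marks are pairwise negatively correlated, since $(1-2u/d)^n\le(1-u/d)^{2n}$, so the variance is at most the mean. By Chebyshev's inequality, at least $k+1$ coordinates are marked with probability at least $2/3$.

On this event, any subspace of codimension at most $k$ contains a nonzero $\theta$ supported on $k+1$ marked coordinates. The matrix $M_n$ is diagonal, with entries at least $u^{-2a}$ at these coordinates. Normalize $\theta$ so that $\theta'M_n\theta=2d$. Then $|\theta_l|^{1/a}\le(2d)^{1/(2a)}u\le\sqrt e\,u$, and so
$$\Psi(\theta)\le\frac{27(k+1)^2}{nd}=\frac1{L_0h}.$$
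Hence $\sigma_{L_0h}(\theta)^2\le1<2=\theta'M_n\theta/d$.

(c) Let $r=\lceil d/2\rceil$ and $X=(Z,\ W+s\Gamma Z)$. Here $Z$ is standard normal on $\mathbb R^r$, $\Gamma$ is a $(d-r)\times r$ matrix, and $W$ is independent of $Z$. The coordinates of $W$ are i.i.d., standard normal under the hypothesis and standard Cauchy under the alternative. For fixed $s$ and $\Gamma$, both laws belong to $\mathcal S(1,1,2)$ and have the stated indices.

Now give $\Gamma$ independent standard normal entries. There are at most $r$ observations, so the $Z_i$ are almost surely linearly independent. Given the $Z_i$ and $W_i$, the vector $(\Gamma Z_i)_i$ then has a nondegenerate normal law. The conditional total variation distance between $(W_i+s\Gamma Z_i)_i$ and $(s\Gamma Z_i)_i$ therefore tends to zero as $s\to\infty$. By dominated convergence, the distance between the two mixture laws of the sample also tends to zero. For any test, the sum of the two maximal error probabilities is at least one minus this distance. ∎

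## 4. APPLICATION TO FINANCE

Let $X$ be a vector of asset returns and $\theta$ a portfolio. In the exchange rate data studied in [14], each currency appears to have infinite variance while one combination of them does not. This raises a practical difficulty. An estimated portfolio will typically miss the light direction slightly, and so it will have infinite variance itself. The next bound shows how far into the tail one must go before this matters.

Since $(1-e^{-1})P(|\langle X,\theta\rangle|\ge r)\le\Psi(\theta/r)$, inequality (3.6) with $u=d$ shows that, with probability at least $1-e^{-d}$,
$$P(|\langle X,\theta\rangle|\ge r)\le\frac{4\,\theta'M_n\theta}{nr^2}+\frac{23\,d}n\qquad\text{for all }\theta\text{ and all }r>0. \tag{4.1}$$
The probability on the left refers to a new observation. Because the bound is uniform, it applies to portfolios chosen from the data.

Suppose $\hat\theta$ minimizes $\theta'M_n\theta$ over a fixed set that contains a portfolio $\theta_0$ with $E\langle X,\theta_0\rangle^2=v<\infty$. Apply Markov's inequality to $\theta_0'M_n\theta_0$. With probability at least $1-\delta-e^{-d}$, the tail probability of $\hat\theta$ is then at most $4v/(\delta r^2)+23d/n$ for every $r$. So the estimated portfolio obeys a finite variance tail bound down to levels of order $d/n$, however heavy the individual assets are. Theorem 1 supplies a converse: on $V_k$, a large sample variance always reflects a large tail scale at a level of that order.

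The results also show why the estimator $2\log n/\log\lambda_{ni}$ of [14] needs modification when there are many assets. Let $X$ have characteristic function $\exp(-\|\theta\|^\alpha)$, and suppose $\log d/\log n\to s\in(0,1)$. By Lemma 3, $\sigma_t(\theta)$ is of order $t^{1/\alpha}\|\theta\|$ for large $t$. By (2.3), all but an arbitrarily small fraction of the eigenvalues are of order $d(n/d)^{2/\alpha}$. For these eigenvalues,
$$\frac{2\log n}{\log\lambda_{ni}}\to\frac{\alpha}{1-s+\alpha s/2}\qquad\text{in probability}.$$
For $\alpha<2$ the limit exceeds $\alpha$, so the tails appear lighter than they are. For Cauchy returns with $d=\sqrt n$, the limit is $4/3$. In the same regime, Theorem 5 shows that the empirical distribution of the $\hat a_i$ concentrates at the correct value $1/\alpha$.

## 5. REMARKS

Theorem 1 has a consequence that does not mention samples. Take $\delta=1/2$ and $n=\lceil32td\rceil$, and use the first inequality in the sharper form found in its proof. Then for every distribution, every $t\ge1$ and every $\varepsilon\in(0,1)$, there is a Hilbertian seminorm lying between $\sigma_t$ and $\sigma_{C't/\varepsilon^2}$ on a subspace of codimension at most $\varepsilon d$, with $C'$ absolute. For symmetric stable laws of index $1\le\alpha<2$, this recovers the large Euclidean sections of subspaces of $L_\alpha$ known from Kashin [12] and Szarek and Tomczak-Jaegermann [19]. Our argument needs neither convexity of the tail scale nor a scaling relation between levels.

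All the results concern the uncentered matrix $M_n$. Location invariant versions are obtained by applying them to the differences $X_{2i}-X_{2i-1}$. If $X$ is any full operator stable vector, these differences are symmetric and operator stable with the same exponent. In this way Theorem 5 applies to nonsymmetric operator stable laws under the same restrictions on the exponent.

Some limitations remain. The numerical constants have not been optimized, and the rate in Theorem 5 is logarithmic. When $n$ is only a large multiple of $d$, that theorem describes the indices up to a small fraction of the directions, so it need not detect a single exceptional light direction. We have not shown that $n/d\to\infty$ is necessary for consistency, only that $n\le d/2$ is insufficient. Finally, Lemmas 1 and 2 both use the independence of the observations, and an extension to time series would require new arguments.
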